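# How Smooth Can a Lossless Encoder Be? Sharp Exponents for Wasserstein Autoencoders and the Kakeya Conjecture

Claude

*Autonomous unpublished manuscript*

**Abstract.** The encoder of a Wasserstein autoencoder must carry a data law in dimension $d$ to a chosen latent law in dimension $k<d$. Existing guarantees compare the encoder network with a regular benchmark map, and leave open how regular an exact, or lossless, encoder can be. We study this question for smooth latent laws and positive data densities with $m$ derivatives in $L^p$, for $m$ above an explicit embedding threshold. For $1\le p\le4$, the critical number of $L^p$ derivatives of a lossless encoder is
$$m+1+(d-k)\min\{1-1/p,\ 1/2\}.$$
The formula fails for every $p>4$. For Hölder encoders the critical exponent is at most $m+1+d-k-d/p$, with equality for $p\le2$. Beyond that range, equality is equivalent to a maximal inequality. In particular, for $k=d-1$ and $p=d$ it holds if and only if the Kakeya maximal conjecture holds in $\mathbb R^d$. The impossibility results cover all encoders, including those with critical points. They rest on a version of Sard's theorem in phase space.

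## 1. Introduction

A Wasserstein autoencoder (WAE) [1] consists of an encoder, which compresses observations from a law $\mu$ on $\mathbb R^d$ into $\mathbb R^k$, and a decoder, which regenerates them. New samples are obtained by decoding draws from a prescribed latent law $\rho$. The encoder $E$ is therefore trained to bring $E_\#\mu$ close to $\rho$. It is called *lossless* when the two laws coincide.

Chakrabarty, Basu and Das [2], continuing [3], bound the latent loss for data with Sobolev densities. Their Theorems 3.8 and 3.15 compare the encoder with a Lipschitz map, which a ReLU network of width $W$ and depth $L$ approximates within $O((WL)^{-2/d})$. The final bound retains a term for the mismatch between the encoded and latent laws. A lossless benchmark would remove the mismatch, and a smoother one would improve the approximation rate. Their remark on lossless encoding mentions Rosenblatt and Brenier maps, and notes that neither existence nor regularity comes for free.

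We ask how far the regularity of this benchmark can be raised. The latent law is the user's choice and may be taken smooth, so the only obstacle is the roughness of the data. An encoder integrates the data density over fibres of dimension $d-k$, and well-chosen fibres average out part of that roughness. We determine how much.

### 1.1. On Related Literature

In equal dimensions, triangular maps are as smooth as the densities [4], and one further derivative can be gained in Hölder [5] and Sobolev [6] spaces. Applied to a coordinate marginal of $\mu$, such results give encoders with $m+1$ derivatives. McCann and Pass [7] study the regularity of *optimal* maps between unequal dimensions. Kosov and Zhukova [8] study the regularity of the push-forward under a given polynomial map. Here the map is free to be chosen.

It is classical that almost every linear projection gains $(d-k)/2$ derivatives in $L^2$; see Falconer [9] and Peres and Schlag [10]. Our construction for $p\le2$ is an application of this fact. For $2<p\le4$ we use curved fibres and the local smoothing theorem of Guth, Wang and Zhang [11]. The main work lies in the converse statements, for which we know no precedent. They must rule out every encoder, although it may be tailored to $\mu$ at all scales.

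Several of our tools adapt earlier ideas. Category arguments for the prescribed Jacobian problem appear in [12]. Bounding critical values through local polynomial approximation is Yomdin's method [13]. That algebraic push-forwards have isotropic singular sets underlies [14]. The dominance of caustics in high moments of waves goes back to Berry [15]. Superposing randomly moved copies of an example is a standard device for Kakeya maximal functions [16].

#### 1.1.1. A Note on the Latent Dimension

When $k<d$, a fairly smooth encoder can be very degenerate. Sard's theorem [17] requires $d-k+1$ derivatives, and with fewer, every value can be critical [18]. Our Sobolev exponents can lie well below $d-k+1$. We therefore look for a latent point at which the encoder is regular in just one cone of directions. Lemma 3.5 provides such a point with $d/k$ in place of $d-k+1$.

### 1.2. Our Contributions

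(i) We find the critical Sobolev smoothness of lossless encoders. Each discarded dimension is worth exactly half a derivative for $2\le p\le4$, and the total gain is strictly smaller for all other $p$ [Theorem 3.1].

(ii) We find the critical Hölder smoothness for $p\le2$. For every finite $p$, we show that the same formula is equivalent to a maximal inequality of Kakeya type [Theorem 4.2, Corollary 4.3].

(iii) We obtain a latent loss bound with no mismatch term and a faster approximation rate than in [2] [Corollary 3.2].

All proofs are collected in the Appendix.

## 2. Preliminaries

Let $1\le k<d$, $\nu=d-k$, $\mathcal X=[0,1]^d$ and $\mathcal Z=[0,1]^k$. We write $x=(v,w)\in\mathbb R^k\times\mathbb R^\nu$ and $\pi(v,w)=v$. The open unit ball of $\mathbb R^d$ is $\mathbb B$, and matrices carry the Frobenius norm. The push-forward of the signed measure $h\,dx$ under $F$ is $F_\#h$. The Sobolev–Slobodeckij space is $\mathcal W^{s,p}$. For $p=\infty$ and non-integer $s$ it is the Hölder space $C^s$.

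For a symbol $\varpi\in C_c^\infty(\mathbb R^k\setminus\{0\})$ and $\lambda\ge1$, let $\Pi_\lambda$ be the Fourier multiplier $\varpi(\xi/\lambda)$. It is convolution with $\lambda^k\Phi(\lambda\,\cdot)$, where $\hat\Phi=\varpi$. We use the following standard facts [19].

- If $\|\Pi_\lambda u\|_q\lesssim\lambda^{-s}$ along a Littlewood–Paley decomposition of $u\in L^q$, then $u\in\mathcal W^{s',q}$ for all $s'<s$.
- If $u\in\mathcal W^{s,q}$ and $\psi\in C_c^\infty$ has enough vanishing moments, then $\|u*\psi_t\|_q\lesssim t^s$, where $\psi_t=t^{-k}\psi(\cdot/t)$.
- Bernstein's inequality gives $\|\Pi_\lambda u\|_q\lesssim\lambda^{k/p-k/q}\|\Pi_\lambda u\|_p$ for $p\le q$.

### 2.1. Problem Setup and Background

The data will be measured in $L^p$ and the encoder in $L^q$, with $1\le p,q\le\infty$. Throughout, $m$ is an integer with
$$m\ge2+\frac{d}{\min\{p,q,k\}}.\tag{1}$$

**Definition 2.1 (Critical smoothness).** A map $E:\mathcal X\to\mathcal Z$ is a lossless encoder for $\mu$ if $E_\#\mu=\rho$. We denote by $\alpha^*(p,q)$ the supremum of all $\alpha$ such that every $\mu$ satisfying Assumption 1 has a lossless encoder in $\mathcal W^{\alpha,q}$.

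### 2.2. Data Distributions

**Assumption 1 (Input law).** The density $f$ of $\mu$ belongs to $\mathcal W^{m,p}(\mathcal X)$, is positive on $\mathcal X$, and is $C^\infty$ near $\partial\mathcal X$.

**Assumption 2 (Latent law).** The law $\rho$ is fixed and has a positive $C^\infty$ density on $\mathcal Z$.

These specialize Assumptions 1 and 2 of [2]. The first covers any Sobolev density compactly supported inside the cube, once it is mixed with an arbitrarily small uniform component. By (1), $f$ is $C^1$.

## 3. Sobolev Encoders

**Theorem 3.1 (Critical smoothness of lossless encoders).**

(i) If $p\le2$ and $q\ge p$, then
$$\alpha^*(p,q)=m+1+\nu-\frac dp+\frac kq.$$
The right side is an upper bound for $\alpha^*(p,q)$ whenever $q\ge p$.

(ii) If $p\ge2$ and $q\le\min\{p,4\}$, then
$$\alpha^*(p,q)=m+1+\frac\nu2.$$

(iii) If $q>4$, then for every $p$,
$$\alpha^*(p,q)\le m+1+\frac\nu2-\frac{q-4}{6q}.$$

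In particular, $\alpha^*(p,p)=m+1+\nu\min\{1-1/p,1/2\}$ if and only if $p\le4$. Part (ii) includes $p=\infty$, so even bounded derivatives of the data do not improve the gain $\nu/2$.

**Corollary 3.2 (Latent loss).** Let $\kappa$ be a positive definite kernel on $\mathbb R^k$ with $\kappa(z,z)\le C_\kappa$ and a Lipschitz feature map. Let $d_{\mathcal H_\kappa}$ be its maximum mean discrepancy, and let $0<\alpha<\alpha^*(p,q)$. For all large $W,L$ there is a ReLU network $\phi$ of width $W$ and depth $L$ such that the empirical law $\hat\mu_n$ of an i.i.d. sample satisfies
$$\mathbb E\,d_{\mathcal H_\kappa}(\phi_\#\hat\mu_n,\rho)\le\sqrt{C_\kappa/n}+C(WL)^{-2\alpha/d}.$$
The constant $C$ does not depend on $n$, $W$ or $L$.

### 3.1. Encoder Maps

Our encoders first collapse the graphs $v=z+P(w)$ to points, and then rearrange the latent space. Put
$$T_PG(z)=\int G(z+P(w),w)\,dw,$$
and write $T_\theta$ when $P(w)=\theta w$ for a $k\times\nu$ matrix $\theta$. Split $f=f_0+h$, where $f_0$ is smooth and $h\in\mathcal W^{m,p}$ is compactly supported in the open cube.

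**Lemma 3.3 (From averages to encoders).** Let $s>0$. Suppose that $T_Ph\in\mathcal W^{s,q}$ for smooth maps $P:[0,1]^\nu\to\mathbb R^k$ of arbitrarily small uniform norm. Then $\mu$ has a lossless encoder in $\mathcal W^{\alpha,q}$ for every $\alpha<s+1$.

**Lemma 3.4 (Random fibres).** Fix a symbol $\varpi$.

(a) Let $1\le p\le2$, and let $\theta$ be uniform on $\{|\theta|\le1\}$. Then
$$\big(\mathbb E\|\Pi_\lambda T_\theta G\|_p^p\big)^{1/p}\lesssim\lambda^{-\nu(1-1/p)}\|G\|_p.$$

(b) Let $2\le p\le4$ and $R\ge4$. Draw independent uniform variables $c_{ij}\in[0,1]$ and $r_{ij}\in[R,2R]$, and put
$$P_i(w)=\sum_{j=1}^\nu\Big(\sqrt{r_{ij}^2-(w_j-c_{ij})^2}-r_{ij}\Big),\qquad 1\le i\le k.$$
For every $\varepsilon>0$ and all $G$ supported in $\mathbb R^k\times[0,1]^\nu$,
$$\big(\mathbb E\|\Pi_\lambda T_PG\|_p^p\big)^{1/p}\le C_{R,\varepsilon}\lambda^{-\nu/2+\varepsilon}\|G\|_p.$$

### 3.2. Obstructions

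For a $C^1$ map $E:\mathcal X\to\mathbb R^k$, define
$$\mathcal Q_E(x,\xi)=\sum_{j=1}^dx_j(1-x_j)\,(\xi\cdot\partial_jE(x))^2,$$
$$\Lambda(E)=\{(E(x),\xi):\ x\in\mathcal X,\ |\xi|\le1,\ \mathcal Q_E(x,\xi)=0\}.$$
The compact set $\Lambda(E)$ records the latent points and directions in which $E$ is critical on some face of the cube, the interior included.

**Lemma 3.5 (Sard's theorem in phase space).** If $E\in\mathcal W^{\alpha,q}$ and $\alpha>\max\{d/k,\,1+d/q\}$, then $\Lambda(E)$ is a null set in $\mathbb R^{2k}$.

Away from $\Lambda(E)$, the smooth part of the density cannot cancel oscillations produced by the rough part. The fibres themselves must average them out. The next lemma makes this precise.

**Lemma 3.6 (From encoders to averages).** Let $\alpha<\alpha^*(p,q)$ be a non-integer with $\alpha>d/k$, and let $\beta$ be an integer with $2\le\beta<\alpha-d/q$. Then there is a nonempty open cone $\Gamma\subset\mathbb R^k\setminus\{0\}$ with the following property.

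Given $\varepsilon>0$ and $\varpi\in C_c^\infty(\Gamma)$, there is a constant $C$ such that every real $h\in C_c^\infty(\mathbb B)$ admits a map $F:2\mathbb B\to\mathbb R^k$ with
$$\|F-\pi\|_{C^\beta}\le\varepsilon,\qquad\|\Pi_\lambda F_\#h\|_q\le C\lambda^{1-\alpha+\varepsilon}\|h\|_{\mathcal W^{m,p}}\quad\text{for all }\lambda\ge C.\tag{2}$$

The three upper bounds in Theorem 3.1 come from three choices of $h$: a small bump, a curved wave, and a wave that forms a caustic under every admissible $F$.

## 4. Hölder Encoders

The approximation arguments of [2] use the uniform norm, so the case $q=\infty$ has special interest. For $p\le2$, Theorem 3.1 gives
$$\alpha^*(p,\infty)=m+1+\nu-\frac dp.\tag{3}$$
The data density has Hölder exponent $m-d/p$. Relative to this, the encoder gains the usual derivative and one more for each discarded dimension. We now characterize the $p$ for which this remains true.

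**Definition 4.1.** For $1\le p<\infty$, property $\mathcal K(p)$ says that, for every symbol $\varpi$ and every $\varepsilon>0$,
$$\Big(\int_{|\theta|\le1}\|\Pi_\lambda T_\theta G\|_\infty^p\,d\theta\Big)^{1/p}\le C_{\varpi,\varepsilon}\lambda^{d/p-\nu+\varepsilon}\|G\|_p$$
for all $\lambda\ge1$ and all $G$ supported in $[-1,1]^d$.

**Theorem 4.2.** Let $1\le p<\infty$. Formula (3) holds if and only if $\mathcal K(p)$ holds. Both hold for $p\le2$, and both fail for $p>2+(k-1)/\nu$.

For $k=1$ this determines the range of (3) completely. When $k\ll d$, only a short interval of exponents is left. At the other extreme, the theorem meets a classical problem. Define the Kakeya maximal function
$$M_\delta G(\theta)=\sup_z\ \delta^{-k}\int_{|v-z-\theta w|\le\delta}|G(v,w)|\,dv\,dw,$$
and consider the estimate
$$\|M_\delta G\|_{L^p(|\theta|\le1)}\le C_\varepsilon\delta^{\nu-d/p-\varepsilon}\|G\|_p\tag{4}$$
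for all $\varepsilon>0$, $0<\delta\le1$ and $G$ supported in $[-1,1]^d$. For $\nu=1$ and $p=d$ this is the Kakeya maximal conjecture [16, 20], written in a coordinate patch of directions.

**Corollary 4.3.** If $p\le d/\nu$, then (3) is equivalent to (4). In particular, for $k=d-1$ and any fixed $m$ satisfying (1), the following are equivalent.

(i) Every input law satisfying Assumption 1 with $p=d$ has a lossless $C^\alpha$ encoder for every $\alpha<m+1$.

(ii) The Kakeya maximal conjecture holds in $\mathbb R^d$.

**Remark.** Wolff [20] proved (4) for $\nu=1$ and $p\le(d+2)/2$. Hence (3) holds unconditionally in that range when $k=d-1$.

## 5. Discussion and Future Work

In the ranges of Theorem 3.1(i) and (ii), the Lipschitz benchmark of [2] can be replaced by a lossless one of any smoothness below the stated exponent. For some data laws it cannot be replaced by any smoother one. These limits concern the regularity of the benchmark. They are not lower bounds on network size, since networks can also exploit compositional structure.

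We have not decided whether the suprema are attained. We have also left out densities rougher than (1) allows, and densities that are rough up to the boundary. The Sobolev exponent for $p=q>4$ remains open. Corollary 4.3 shows that a complete answer for Hölder encoders would decide the Kakeya maximal conjecture in every dimension.

## Appendix: Technical Proofs

### Proof of Lemma 3.3

Choose a compact box $K\subset(0,1)^k$ with $\operatorname{supp}h\subset K\times[0,1]^\nu$, and $\chi\in C_c^\infty((0,1)^k)$ equal to $1$ near $K$. If $\|P\|_\infty$ is small, then $z\mapsto z+\chi(z)P(w)$ is a diffeomorphism of $\mathcal Z$ for each $w$. Let $E_0(\cdot,w)$ be its inverse.

The density $g$ of $(E_0)_\#\mu$ is positive and equals $\bar g+u$, where $\bar g$ is smooth and $u=T_Ph$. The function $u\in C^1\cap\mathcal W^{s,q}$ is compactly supported in the open cube. It suffices to find $S\in\mathcal W^{\alpha,q}$ with $S_\#g=\rho$. Indeed, $E_0$ is a smooth diffeomorphism of $\mathcal X$ followed by $\pi$, so $S\circ E_0$ is then a lossless encoder in $\mathcal W^{\alpha,q}$.

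We use Moser's flow [5] along a smoothing path, in the spirit of [21]. Take $\varphi\in C_c^\infty(\mathbb R^k)$ with integral $1$ and many vanishing higher moments. Put $\psi(z)=z\varphi(z)$ and
$$g_t=\bar g+u*\varphi_t,\qquad V_t=(u*\psi_t)/g_t.$$
For $0<t\le t_0$ with $t_0$ small, the densities $g_t$ are uniformly positive and $V_t$ vanishes near $\partial\mathcal Z$. Since $\partial_t\varphi_t=-\operatorname{div}\psi_t$, we have $\partial_tg_t+\operatorname{div}(g_tV_t)=0$. The bound $\|D^j(1/g_t)\|_\infty\lesssim t^{-j}$ and the vanishing moments of $\psi$ give, for every $j\ge0$,
$$\|D^jV_t\|_\infty\lesssim t^{1-j},\qquad\|D^jV_t\|_q\lesssim t^{s-j}.$$

Let $S_t$ be the flow of $V$ from time $t$ to time $t_0$, followed by the smooth Rosenblatt map from $g_{t_0}$ to $\rho$. Then
$$(S_t)_\#g_t=\rho,\qquad\partial_tS_t=-DS_t\,V_t.$$
We claim that $\|D^jS_t\|_\infty\lesssim t^{1-j}$ for $j\ge1$. Differentiate the flow equation $j$ times. By induction, each inhomogeneous term at time $\tau\ge t$ is $O(\tau^{1-i}t^{i-j})=O(t^{1-j})$ for some $2\le i\le j$. Gronwall's inequality proves the claim.

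Leibniz's rule now gives $\|D^j\partial_tS_t\|_q\lesssim t^{s-j}$, and interpolation gives $\|\partial_tS_t\|_{\mathcal W^{\alpha,q}}\lesssim t^{s-\alpha}$. This is integrable at $0$ when $\alpha<s+1$. So $S_t$ converges as $t\to0$, both uniformly and in $\mathcal W^{\alpha,q}$. The limit pushes $g$ to $\rho$. ∎

### Proof of Lemma 3.4

(a) We have $\widehat{T_\theta G}(\xi)=\hat G(\xi,-\theta^\top\xi)$, and $\theta^\top\xi$ has a density bounded by $C|\xi|^{-\nu}$. Plancherel's theorem gives the case $p=2$. The case $p=1$ follows from Fubini's theorem, and the rest by interpolation.

(b) The theorem of Guth, Wang and Zhang [11], interpolated with conservation of energy, states that
$$\|e^{\pm ir\sqrt{-\Delta}}G\|_{L^p(\mathbb R^2\times[R,2R])}\le C_{R,\varepsilon}\lambda^\varepsilon\|G\|_p$$
for $2\le p\le4$, whenever $\hat G$ is supported where $|\xi|\asymp\lambda$.

Let $G$ be a function on $\mathbb R\times[0,1]$ whose frequencies in the first variable are $\gtrsim\lambda$ in modulus. For $c\in[0,1]$ and $r\in[R,2R]$,
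$$\int G\big(z+\sqrt{r^2-(w-c)^2},w\big)\,dw=r\int G(z+r\cos\vartheta,\,c+r\sin\vartheta)\,\omega(\vartheta)\,d\vartheta$$
for a fixed smooth weight $\omega$. In the variables $(z,c)$ this is a Fourier multiplier. By stationary phase, its symbol has an asymptotic expansion in terms $r\,e^{\pm ir|\xi|}(r|\xi|)^{-1/2-j}a_{\pm,j}(\xi/|\xi|)$ with smooth $a_{\pm,j}$. Apply the quoted theorem on each dyadic annulus $|\xi|\gtrsim\lambda$ and sum. The $L^p(dz\,dc\,dr)$ norm of the integral is then
$$\lesssim\lambda^{-1/2+\varepsilon}\|G\|_p.\tag{5}$$
Shifting $z$ by $r$ does not change this norm.

Return to $\mathbb R^d$. Split $\varpi$ into $k$ symbols, the $i$-th supported where $|\xi_i|\gtrsim1$, and let the corresponding multiplier act on $G$ in the variable $v$. For the $i$-th piece, condition on all components of $P$ other than $P_i$. They act by a shear, which preserves the $L^p$ norm and the frequency support in $v_i$. Now integrate out $w_1,\dots,w_\nu$ one at a time. Each step preserves that frequency support and gains $\lambda^{-1/2+\varepsilon}$, by (5) and Fubini's theorem. Since $\varepsilon$ is arbitrary, this proves (b). ∎

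### Proof of Lemma 3.5

*Step 1: polynomials.* Let $P:\mathbb R^e\to\mathbb R^k$ be a polynomial map, $0\le e\le d$. For $\delta>0$, let $A$ be the set of pairs $(z,\xi)$ with $|\xi|\le1$ for which some $u\in[0,1]^e$ satisfies
$$|z-P(u)|\le\delta,\qquad|DP(u)^\top\xi|\le\delta.$$
We claim that
$$\operatorname{vol}(A)\le C\delta^k,\tag{6}$$
where $C$ depends only on $d$, $k$ and the degree of $P$.

We use three facts of semialgebraic geometry [22]. A semialgebraic family of nonempty sets has a semialgebraic selection. A semialgebraic map is $C^2$ on an open subset of its domain of full measure. Finally, the number of connected components is bounded over any semialgebraic family.

Select $u=u(z,\xi)$ semialgebraically, jointly in $(z,\xi)$, $\delta$ and the coefficients of $P$. Put $a=z-P(u)$ and $b=DP(u)^\top\xi$. Where $u$ is $C^2$, we have the identity of one-forms
$$\xi\cdot dz=\xi\cdot da+b\cdot du.$$
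Its exterior derivative is
$$\sum_id\xi_i\wedge dz_i=\sum_id\xi_i\wedge da_i+\sum_jdb_j\wedge du_j.$$
Take the $k$-th exterior power. The left side becomes $\pm k!$ times the volume form. The right side becomes a signed sum of boundedly many Jacobians of semialgebraic maps
$$A\to[-1,1]^k\times[-\delta,\delta]^k.$$
Indeed, every two-form on the right pairs a function bounded by $1$ with a function bounded by $\delta$. Each fibre of such a map has boundedly many isolated points. By the area formula, the absolute value of each Jacobian has integral $O(\delta^k)$. This proves (6).

*Step 2: approximation.* Divide $\mathcal X$ into cubes $Q=x_Q+r[0,1]^d$. Since $\alpha>1+d/q$, the Bramble–Hilbert lemma and Sobolev embedding give polynomials $P_Q$ of degree less than $\alpha$ with
$$\delta_Q:=\|E(x_Q+r\,\cdot)-P_Q\|_{C^1([0,1]^d)}\lesssim r^{\alpha-d/q}|E|_{\mathcal W^{\alpha,q}(Q)}.$$
If $\mathcal Q_E(x,\xi)=0$, then $\xi\cdot E$ has zero derivative at $x$ along the smallest face of $\mathcal X$ containing $x$. Apply (6) to the restrictions of $P_Q$ to all faces of $[0,1]^d$. Together with Hölder's inequality, this gives
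$$\operatorname{vol}\Lambda(E)\lesssim\sum_Q\delta_Q^k\lesssim r^{k(\alpha-d/\min\{q,k\})}.$$
The right side tends to $0$ with $r$. ∎

### Proof of Lemma 3.6

*Step 1: a uniform family of encoders.* Let $K=[1/4,3/4]^d$. Let $X$ be the closure in $\mathcal W^{m,p}$ of the smooth functions with support in $K$ and integral $0$. The set
$$\mathcal O=\{1+u:\ u\in X,\ \|u\|_\infty<1/2\}$$
is a Baire space of densities satisfying Assumption 1. Each $f\in\mathcal O$ has a lossless encoder $E\in\mathcal W^{\alpha,q}\subset C^\beta$. Since $f\ge1/2$,
$$E_\#(dx)\le C\,dz.\tag{7}$$

The derivative $DE$ has rank $k$ on a nonempty open subset of $K$. Otherwise the constant rank theorem would give an open set with null image, contradicting (7). By Lemma 3.5 and (7), the pairs $(x,\xi)$ with $(E(x),\xi)\in\Lambda(E)$ form a closed null set. Hence there are rational points $x_0\in\operatorname{int}K$ and $\xi_0$, with $|\xi_0|<1$, and an integer $N$ such that:

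- $\|E\|_{\mathcal W^{\alpha,q}}\le N$;
- the least singular value of $DE(x_0)$ and the distance from $E(x_0)$ to $\partial\mathcal Z$ are both at least $1/N$;
- $\mathcal Q_E(x,\xi)\ge1/N$ whenever $|E(x)-E(x_0)|<1/N$ and $|\xi-\xi_0|<1/N$.

For fixed $(x_0,\xi_0,N)$, the maps with these properties form a compact subset of $C^1$. So the densities having such a lossless encoder form a closed subset of $\mathcal O$. By Baire's theorem, one of these countably many sets has nonempty interior. Fix it, and let $\Gamma$ be the cone generated by $\{|\xi-\xi_0|<1/N\}$.

Given $r>0$, cover the possible values of $DE(x_0)$ by finitely many closed balls of radius $r$ centred at possible values. This covers our set of densities by finitely many closed sets. One of them, with centre $L$ say, contains a neighbourhood of a smooth $f_0\in\mathcal O$.

Choose an invertible matrix $A$ with $LA=\pi$ and $|A|\le C_N$. For any encoder $E$ in this last family, put
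$$F(x)=\big(E(x_0+rAx)-E(x_0)\big)/r.$$
Then $\|F-\pi\|_{C^\beta(2\mathbb B)}\le C_Nr\le\varepsilon$ once $r$ is small.

*Step 2: perturbing the density.* Normalize $\|h\|_{\mathcal W^{m,p}}=1$ and define $h_1$ by $h_1(x_0+rAx)=h(x)$. Fix a smooth probability density $\zeta$ supported in $K$, and put
$$f_1=f_0-\tau\Big(\int h_1\Big)\zeta,\qquad f=f_1+\tau h_1.$$
For a small $\tau>0$ independent of $h$, the density $f$ has a lossless encoder $E$ in our family. All derivatives of $f_1$ are bounded independently of $h$.

Let $\chi$ be a translate of a fixed cutoff, supported within $1/(2N)$ of $E(x_0)$ and equal to $1$ within $1/(4N)$ of it. For small $r$ we have $\chi\circ E=1$ on $\operatorname{supp}h_1$, so
$$\tau E_\#h_1=\chi\rho-\chi E_\#f_1.$$
The term $\chi\rho$ is uniformly smooth, and $F_\#h$ is a translate of a fixed rescaling of $E_\#h_1$. It therefore remains to prove, for large $\lambda$, that
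$$\|\Pi_\lambda(\chi E_\#f_1)\|_q\lesssim\lambda^{1-\alpha+\varepsilon}.\tag{8}$$

*Step 3: proof of (8).* Let $\eta=\min\{\varepsilon/\alpha,1/4\}$ and $\sigma=\lambda^{\eta-1}$. Extend $E$ to $\mathbb R^d$ and mollify it at scale $\sigma$ with a kernel of high order. For large $\lambda$ the result $\tilde E$ satisfies
$$\|E-\tilde E\|_q\lesssim\sigma^\alpha,\qquad\|E-\tilde E\|_\infty\le C\sigma^2\le1/\lambda,$$
$$\|DE-D\tilde E\|_\infty\lesssim\sigma,\qquad\|D^j\tilde E\|_\infty\lesssim\sigma^{1-j}\quad(j\ge1).$$

The Fourier transform of $\chi\tilde E_\#f_1$ is $\int_{\mathcal X}e^{-i\xi\cdot\tilde E}\chi(\tilde E)f_1\,dx$. For $\xi\in\lambda\operatorname{supp}\varpi$, we have $\mathcal Q_{\tilde E}(x,\xi)\gtrsim\lambda^2$ on the support of the integrand. Integrate by parts repeatedly along the vector field
$$\mathcal Q_{\tilde E}(x,\xi)^{-1}\sum_jx_j(1-x_j)(\xi\cdot\partial_j\tilde E)\,\partial_j.$$
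It is tangent to $\partial\mathcal X$, so no boundary terms arise. Each step gains $(\lambda\sigma)^{-1}=\lambda^{-\eta}$. Thus $\Pi_\lambda(\chi\tilde E_\#f_1)$ is uniformly smaller than any power of $1/\lambda$. The same holds in $L^q$, because $\Phi$ decays rapidly and $\chi$ has bounded support.

Finally, let $\|\phi\|_{q'}\le1$, where $q'$ is the conjugate exponent. Put $\phi_\lambda=\chi\,\Pi_\lambda^*\phi$ and $M(z)=\sup_{|y|\le1/\lambda}|\nabla\phi_\lambda(z+y)|$. Young's inequality gives $\|M\|_{q'}\lesssim\lambda$. By Hölder's inequality and (7),
$$\Big|\int\big(\phi_\lambda(E)-\phi_\lambda(\tilde E)\big)f_1\,dx\Big|\lesssim\|M\circ E\|_{q'}\|E-\tilde E\|_q\lesssim\lambda\sigma^\alpha\le\lambda^{1-\alpha+\varepsilon}.$$
Duality yields (8). ∎

### Proof of Theorem 3.1

*Existence.* Let $\varpi$ generate a Littlewood–Paley decomposition. Choose $\psi\in C_c^\infty(\mathbb R^k)$ with many vanishing moments and $\hat\psi\ne0$ on $\operatorname{supp}\varpi$. Let $G_\lambda$ be the convolution of $h$ with $\psi_{1/\lambda}$ in the variable $v$. Then
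$$\Pi_\lambda T_Ph=\Pi_\lambda'T_PG_\lambda,\qquad\|G_\lambda\|_p\lesssim\lambda^{-m},\tag{9}$$
where $\Pi'_\lambda$ has symbol $\varpi/\hat\psi$. For large $\lambda$, the function $G_\lambda$ is supported in $\mathcal X$.

In case (i), Lemma 3.4(a) and Bernstein's inequality give
$$\mathbb E\sum_{\lambda=2^j}\lambda^{sp}\|\Pi_\lambda T_\theta h\|_q^p<\infty\qquad\text{for }s<m+\nu-\frac dp+\frac kq.$$
So for each such $s$, we have $T_\theta h\in\mathcal W^{s,q}$ for almost every $\theta$, including arbitrarily small ones. Lemma 3.3 applies.

In case (ii), use Lemma 3.4(b) with exponent $\max\{q,2\}\le p$ in the same way. It gives $T_Ph\in\mathcal W^{s,q}$ almost surely for $s<m+\nu/2$. Since $\|P\|_\infty\lesssim1/R$ and $R$ is arbitrary, Lemma 3.3 applies again.

*Impossibility.* Suppose that one of the claimed upper bounds fails. Choose a non-integer $\alpha$ strictly between that bound and $\alpha^*(p,q)$. By (1), we have $\alpha>d/k$. We also have $\alpha-d/q>3$ in case (i), and $\alpha-d/q>3+\nu/2-1/6$ in cases (ii) and (iii). So Lemma 3.6 applies, with $\beta=2$ in case (i) and otherwise with
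$$\beta=\max\{3,\lfloor\nu/2\rfloor+2\}.$$
Rotating $v$ and $z$ together, we may assume $e_1\in\Gamma$. Take $\varpi\in C_c^\infty(\Gamma)$ equal to $1$ near $e_1$ and to $0$ near $-e_1$.

*A bump.* Choose a real $H\in C_c^\infty(\mathbb B)$ with $I=\int\Phi(-v)H(v,w)\,dv\,dw\ne0$. Put $h(x)=H(\lambda x)$, so that $\|h\|_{\mathcal W^{m,p}}\lesssim\lambda^{m-d/p}$. For the map $F$ in (2),
$$(\Pi_\lambda F_\#h)(F(0))=\lambda^k\int\Phi\big(\lambda(F(0)-F(x))\big)H(\lambda x)\,dx=\lambda^{-\nu}\big(I+O(\varepsilon)\big).$$
Bernstein's inequality gives $\|\Pi_\lambda F_\#h\|_q\gtrsim\lambda^{-\nu-k/q}$. For small $\varepsilon$ and large $\lambda$, this contradicts (2) in case (i).

*Two waves.* Write $w=(w_1,w')$. Take $a\in C_c^\infty(\mathbb B)$ equal to $1$ on $\frac12\mathbb B$, and put $h=a\cos(\lambda\psi_j)$, where
$$\psi_2=v_1+|w|^2,\qquad\psi_3=v_1+v_1w_1+w_1^3+|w'|^2.$$
Then $\|h\|_{\mathcal W^{m,p}}\lesssim\lambda^m$. Let $\gamma_j=1/j+(\nu-1)/2$. We will show that, for small $\varepsilon$ and large $\lambda$,
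$$|\Pi_\lambda F_\#h|\gtrsim\lambda^{-\gamma_j}\tag{10}$$
on a set of measure $\gtrsim1$ if $j=2$, and of measure $\gtrsim\varepsilon\lambda^{-2/3}$ if $j=3$.

Use the coordinates $(z,w)=(F(v,w),w)$. The phase becomes $\Psi$, and $a\,dx$ becomes $b\,dz\,dw$. On $\frac32\mathbb B$ we have $\|\Psi-\psi_j\|_{C^\beta}\lesssim\varepsilon$ and $\|b-a\|_{C^{\beta-1}}\lesssim\varepsilon$. For $|z|\le1/4$,
$$\Pi_\lambda F_\#h(z)=\frac12\sum_\pm\int e^{\pm i\lambda\Psi(z,w)}b_\pm(z,w)\,dw,\tag{11}$$
where
$$b_\pm(z,w)=\int\Phi(y)\,e^{\pm i\lambda(\Psi(z-y/\lambda,w)-\Psi(z,w))}\,b(z-y/\lambda,w)\,dy.$$
The amplitudes $b_\pm$ are bounded in $C^{\beta-1}$ as functions of $w$, and they equal $\varpi(\pm\nabla_z\Psi)\,b+O(1/\lambda)$. Near $w=0$ we therefore have $b_+=1+O(\varepsilon+1/\lambda)$ and $b_-=O(1/\lambda)$.

We next find points $z$, together with $w^*=O(\varepsilon)$ and a rotation $U$ within $O(\varepsilon)$ of the identity, such that
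$$\Psi(z,w^*+Uu)-\Psi(z,w^*)=u_1^j+|u'|^2+R(u),\qquad\|R\|_{C^\beta}\lesssim\varepsilon.$$

- For $j=2$, take any $|z|\le1/4$. Let $w^*$ be the critical point of $\Psi(z,\cdot)$ and let $U$ be the identity. Then $\nabla R(0)=0$.
- For $j=3$, fix $(z_2,\dots,z_k)$ of norm at most $1/8$. The model system $\nabla_w\psi_3=0$, $\det D_w^2\psi_3=0$ has a nondegenerate solution at $(z_1,w)=0$. Since $\beta\ge3$, the same system for $\Psi$ has a solution $(z_1^*,w^*)=O(\varepsilon)$. Let $Ue_1$ span the kernel of the Hessian there, and take any $z_1$ with $|z_1-z_1^*|\le\varepsilon\lambda^{-2/3}$. Then $\nabla R(0)$ and $\nabla\partial_1R(0)$ are $O(\varepsilon\lambda^{-2/3})$.

These points $z$ fill sets of the announced measure.

Put $D_\sigma u=(\sigma^{1/j}u_1,\sigma^{1/2}u')$. In both cases Taylor's formula shows that $\sigma^{-1}R\circ D_\sigma$ has $C^\beta$ norm $O(\varepsilon)$ on bounded sets, uniformly for $1/\lambda\le\sigma\lesssim1$. Using $D_\sigma$-dilates of a product cutoff, split the integrals in (11) into a core at scale $\sigma=K/\lambda$ and dyadic shells at larger scales.

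On each rescaled shell the gradient of the phase is bounded below. Integrating by parts $\beta-1$ times bounds its contribution by $C\sigma^{\gamma_j}(\lambda\sigma)^{1-\beta}$. Since $\beta-1>\gamma_j$, the shells contribute $O(\lambda^{-\gamma_j}K^{\gamma_j+1-\beta})$ in total.

In the core, substitute $u=D_{1/\lambda}y$. The contribution has modulus
$$\tfrac12\lambda^{-\gamma_j}\big(|I_K|+O_K(\varepsilon+1/\lambda)\big),$$
where $I_K$ is a smooth truncation of $\int e^{i(y_1^j+|y'|^2)}dy$. As $K\to\infty$, $I_K$ converges to a nonzero product of Fresnel or Airy integrals. Choosing $K$ large, then $\varepsilon$ small, and then $\lambda$ large proves (10).

Comparing (10) with (2) gives
$$\alpha\le m+1+\frac\nu2+\varepsilon\quad(j=2),\qquad\alpha\le m+1+\frac\nu2-\frac16+\frac2{3q}+\varepsilon\quad(j=3).$$
For small $\varepsilon$, these contradict the choice of $\alpha$ in cases (ii) and (iii). ∎

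### Proof of Corollary 3.2

Let $E\in\mathcal W^{\alpha,q}$ be lossless. Yang [23] shows that, for all large $W$ and $L$, ReLU networks of width $W$ and depth $L$ approximate any such map in $L^1(\mathcal X)$ within $C(WL)^{-2\alpha/d}$. Let $\phi$ be such a network. The Lipschitz feature map gives $d_{\mathcal H_\kappa}(\phi_\#\mu,\rho)\lesssim\|\phi-E\|_1$. Independence gives $\mathbb E\,d^2_{\mathcal H_\kappa}(\phi_\#\hat\mu_n,\phi_\#\mu)\le C_\kappa/n$. The triangle inequality completes the proof. ∎

### Proof of Theorem 4.2

*$\mathcal K(p)$ implies (3).* Apply $\mathcal K(p)$ to (9) and sum over dyadic $\lambda$. For every $s<m+\nu-d/p$, this gives $T_\theta h\in\mathcal W^{s,\infty}$ for almost every $\theta$. Lemma 3.3 and the upper bound in Theorem 3.1(i) give (3).

*(3) implies $\mathcal K(p)$.* Assume that (3) holds and $\mathcal K(p)$ fails. Then there are $\varepsilon_0>0$, a symbol $\varpi$, arbitrarily large $\lambda$, and real functions $G$ of uniformly bounded support with $\|G\|_p=1$, such that
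$$\Xi(\theta):=\|\Pi_\lambda T_\theta G\|_\infty\quad\text{satisfies}\quad\|\Xi\|_{L^p(|\theta|\le1)}\gtrsim\lambda^{d/p-\nu+2\varepsilon_0}.\tag{12}$$

Set $M=3dp+d+4$. Choose $0<\eta<1$ with $2\eta(M+1)<\varepsilon_0$ such that $\alpha=m+1+\nu-d/p-\eta$ is not an integer. Lemma 3.6, with $q=\infty$ and $\beta=2$, provides a cone $\Gamma$. Split $\varpi$ into finitely many narrow angular pieces, keep one for which (12) persists, and rotate $v$. We may then assume $\operatorname{supp}\varpi\subset\Gamma$.

Convolve $G$ with a smooth probability density at scale $c/\lambda$. For $|\theta|\le1$, this convolves $T_\theta G$ with a probability density at a comparable scale. As $\Pi_\lambda T_\theta G$ has frequencies $O(\lambda)$, the value $\Xi(\theta)$ changes by a factor $1+O(c)$. So we may also assume that $G$ is smooth and $\|D^jG\|_p\lesssim\lambda^j$.

*Step 1: an example for every direction.* We have $\Xi\lesssim\lambda^k$. Dyadic pigeonholing in (12) gives a height $A\gtrsim\lambda^{-\nu}$ such that $\Theta=\{|\theta|\le1:\Xi(\theta)\ge A\}$ satisfies
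$$A|\Theta|^{1/p}\ge\lambda^{d/p-\nu+\varepsilon_0}.\tag{13}$$
In particular, $|\Theta|\gtrsim\lambda^{-dp}$.

The function $\Xi$ is $C\lambda^{k+1}$-Lipschitz. Take a net of the unit ball with mesh $c\lambda^{-d-1}$. Draw $J=\lceil C|\Theta|^{-1}\log\lambda\rceil$ independent uniform matrices $\theta_j$ from the ball of radius $2$. By a union bound, with positive probability the sets $\theta_j+\Theta$ cover the net. Fix such a draw. Then every $|\theta|\le1$ has an index $j$ with $\Xi(\theta-\theta_j)\ge A/2$. Put
$$H(v,w)=\sum_{j=1}^JG(v-j\lambda e_1-\theta_jw,\ w).$$
The summands have disjoint supports, and
$$T_\theta H(z)=\sum_jT_{\theta-\theta_j}G(z-j\lambda e_1).$$
These terms are supported at mutual distances $\gtrsim\lambda$. By the rapid decay of $\Phi$, for large $\lambda$,
$$\|\Pi_\lambda T_\theta H\|_\infty\ge A/4\qquad\text{for every }|\theta|\le1.\tag{14}$$

*Step 2: shrinking the example.* Let $\ell=\lambda^{-M}$ and $h(x)=H(x/\ell)$. The support of $H$ has radius $O(J\lambda)$, so $h\in C_c^\infty(\mathbb B)$. Also
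$$\|h\|_{\mathcal W^{m,p}}\lesssim(\lambda/\ell)^m\ell^{d/p}J^{1/p}.$$
Apply Lemma 3.6 with a symbol $\tilde\varpi\in C_c^\infty(\Gamma)$ equal to $1$ near $\operatorname{supp}\varpi$, and with a small $\varepsilon\le\eta$. Denote the multipliers by $\tilde\Pi$, and let $F$ be the resulting map.

Write $DF(0)(v,w)=B(v-\theta w)$, where $B$ is within $O(\varepsilon)$ of the identity and $\theta=O(\varepsilon)$. For small $\varepsilon$ we have $\tilde\varpi(B^{-\top}\xi)=1$ on $\operatorname{supp}\varpi$. Hence (14) gives $\|\tilde\Pi_\lambda(DF(0))_\#H\|_\infty\gtrsim A$.

Since $\|H\|_1\lesssim J$, Taylor's formula for $F$ gives
$$\ell^{-\nu}(\tilde\Pi_{\lambda/\ell}F_\#h)(F(0)+\ell z)=\tilde\Pi_\lambda(DF(0))_\#H(z)+O\big(\lambda^{k+1}\ell\,(J\lambda)^2J\big).$$
By the choice of $M$, the error is $o(\lambda^{-\nu})=o(A)$. Now (2) yields
$$\ell^\nu A\lesssim(\lambda/\ell)^{m+1-\alpha+\eta}\,\ell^{d/p}J^{1/p}.$$
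Substituting the values of $\alpha$, $\ell$ and $J$, we obtain
$$A|\Theta|^{1/p}\lesssim\lambda^{d/p-\nu+2\eta(M+1)}(\log\lambda)^{1/p}.$$
This contradicts (13) for large $\lambda$.

*The ranges of $p$.* The case $p\le2$ is Theorem 3.1(i). For the negative statement, take
$$G=\zeta(\lambda v_1)\,a(v_2,\dots,v_k,w)$$
with nonnegative bumps $\zeta$ and $a$, where $\hat\zeta(1)\ne0$ and $\varpi(e_1)=1$. Then $\|G\|_p\asymp\lambda^{-1/p}$.

If the first row of $\theta$ has norm at most $c/\lambda$, then $T_\theta G=\zeta(\lambda z_1)a_\theta(z_2,\dots,z_k)+O(c)$. Here $a_\theta$ is uniformly smooth and $\|a_\theta\|_\infty\gtrsim1$. For small $c$ and large $\lambda$, it follows that $\|\Pi_\lambda T_\theta G\|_\infty\gtrsim1$ on a set of $\theta$ of measure $\gtrsim\lambda^{-\nu}$. Thus $\mathcal K(p)$ forces $-\nu/p\le(d-1)/p-\nu$, which is $p\le2+(k-1)/\nu$. ∎

### Proof of Corollary 4.3

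The rapid decay of $\Phi$ gives $\|\Pi_\lambda T_\theta G\|_\infty\lesssim M_{1/\lambda}G(\theta)$, so (4) implies $\mathcal K(p)$.

Conversely, majorize the indicator of the unit ball of $\mathbb R^k$ by a nonnegative Schwartz function with compactly supported Fourier transform. A Littlewood–Paley decomposition then gives
$$M_\delta G(\theta)\lesssim\|G\|_1+\sum_{1\le2^j\lesssim1/\delta}\big\|\Pi_{2^j}T_\theta|G|\big\|_\infty.$$
When $d/p-\nu\ge0$, summing $\mathcal K(p)$ over $j$ proves (4). The first claim now follows from Theorem 4.2. For $\nu=1$ and $p=d$, the right side of (3) is $m+1$, and Theorem 3.1(i) shows that $\alpha^*(d,\infty)$ never exceeds it. This gives the second claim. ∎
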